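\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\tnabla}{\tilde{\nabla}}
\newcommand{\ey}{\mathbf{e}_y}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Personalized Federated Learning:\\ The Optimal Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
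\maketitle

\begin{abstract}
In Federated Learning, $n$ users train a model through a server without pooling their data. In the personalized variant studied by Fallah, Mokhtari and Ozdaglar, they seek an initialization that works well after each user takes one local gradient step of size $\alpha$. For nonconvex losses, the Per-FedAvg method of those authors brings the expected squared gradient norm down to $\eps$, plus a bias term, in $\bigO(\eps^{-3/2})$ communication rounds. The best known bounds are of order $1/\eps$, with a coefficient set by the curvature of the losses or by its variation across users. We show that neither quantity is needed in the leading term. Under the same assumptions, and for $\alpha$ at most half the inverse smoothness constant, we give a method that needs
\[
\bigO\Big(\Big(1+\frac{1}{r\sqrt n}\Big)\frac{\alpha\rho\gamma_G\Delta}{\eps}\Big)
\]
rounds, plus a term of order $\eps^{-3/4}$. Here $r$ is the fraction of active users, $\rho$ the Lipschitz constant of the Hessians, $\gamma_G$ the gradient heterogeneity, and $\Delta$ the initial gap. We also prove a lower bound for all randomized algorithms with messages of unlimited size. For small $\eps$ it matches the leading term up to an absolute constant whenever $r\ge n^{-1/2}$, and for every $r$ if local gradients may be as large as $\sqrt n\gamma_G$.
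\end{abstract}

\section{Introduction}\label{sec:intro}

In Federated Learning (FL), each of $n$ users holds its own data and talks only to a central server \cite{mcmahan}. User $i$ has a data distribution $p_i$ and a loss
\begin{equation}
f_i(w):=\E_{(x,y)\sim p_i}\,[l_i(w;x,y)],\qquad w\in\R^d,
\end{equation}
and the classical goal is to minimize $f:=\frac1n\sum_i f_i$. When the $p_i$ differ, a single model may serve many users badly. Fallah, Mokhtari and Ozdaglar \cite{source} therefore study the Model-Agnostic Meta-Learning (MAML) objective of \cite{finn},
\begin{equation}\label{eq:F}
\min_{w\in\R^d}F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=f_i\big(w-\alpha\nabla f_i(w)\big),
\end{equation}
which evaluates $w$ after each user has adapted it. They assume that the $f_i$ have $B$-bounded and $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians, and they measure heterogeneity by two constants $\gamma_G$ and $\gamma_H$. Their main theorem and its corollary state that Per-FedAvg, with batches of size $D$, reaches $\E\|\nabla F\|^2=\bigO(\eps+\alpha^2\sigma_G^2/D)$ in $\bigO(\eps^{-3/2})$ rounds, where $\sigma_G^2$ is the gradient variance.

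In this paper, we ask how many rounds problem \eqref{eq:F} requires under exactly these assumptions. We first isolate the part of the variation of $\nabla F$ that the users' Hessians cannot predict (Section~\ref{sec:model}). Near stationary points its Lipschitz constant is of order $\alpha\rho\gamma_G$. We then describe a Gauss--Newton method, Per-FedGN, in which only this part determines the leading communication cost (Section~\ref{sec:alg}). Finally, we prove its convergence and a matching lower bound (Section~\ref{sec:theory}). For instance, with full participation and $0<\alpha\le 1/(2L)$, the optimal number of rounds for small $\eps$ is
\[
\Theta\big(\alpha\rho\gamma_G\Delta/\eps\big),
\]
where $\Delta$ bounds the initial gap and the hidden constants are absolute. For $\alpha=0$ the same method needs only $\bigO(\eps^{-3/4})$ rounds. Thus the whole $1/\eps$ term is the price of personalization.

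\medskip
\noindent\textbf{Related Work.} The convergence of centralized MAML was analyzed in \cite{fallah}, where the smoothness constant of $F$ is already expressed through the size of the local gradients. In the federated setting, LocalMOML \cite{wang} and the momentum method of \cite{gao} reduce the sample cost of Per-FedAvg and keep $\bigO(\eps^{-3/2})$ rounds under full participation. The same count was recently obtained for reinforcement learning \cite{rl}. The authors of \cite{wang} also report a problem in the partial-participation analysis of \cite{source}, and prove $\bigO(\eps^{-2})$ rounds in that case. All rates here are stated for the squared gradient norm.

The exponent $1/\eps$ is itself known. It is proved in \cite{wu} for federated conditional stochastic optimization with smooth samples. It also follows from treating the $F_i$ as generic functions with smoothness constant $L_F=4L+\alpha\rho B$. With $r=1$, one local step and large batches, the theorem of \cite{source} already gives $\bigO(L_F\Delta/\eps)$ rounds. With exact local gradients, ZeroSARAH \cite{zerosarah} has leading term $(1+\frac1{r\sqrt n})L_F\Delta/\eps$. Methods based on second-order similarity \cite{mime,murata,patel} replace $L_F$ by the Lipschitz constant of $\nabla F_i-\nabla F$. As $\alpha\to0$, that constant tends to the Hessian dissimilarity of the $f_i$, and not to zero. These are the best bounds we know of. Our coefficient $\alpha\rho\gamma_G$ contains none of $L$, $B$ and $\gamma_H$, and can be smaller than the earlier ones by an arbitrarily large factor.

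Our algorithm is assembled from known parts. The gradient estimator is that of ZeroSARAH. Reusing one curvature matrix for many steps is the lazy Hessian idea of \cite{lazy}, and curvature matrices serve as control variates in \cite{gower}. Standard second-order guarantees do not apply to $F$, which need not be twice differentiable.

Communication lower bounds are known for unpersonalized nonconvex FL \cite{patel} and for a different, strongly convex, model of personalization \cite{hanzely}. They do not give a $1/\eps$ bound for \eqref{eq:F}, because the Hessians of the $f_i$ must stay $\rho$-Lipschitz as $\eps\to0$. We borrow randomly rotated zero-chains from \cite{carmon}, and the device of alternating the links of a chain between users from \cite{arjevani}; see also \cite{woodworth}. What we add is a chain that splits into scales, and a way to realize it as a MAML objective. Cutting each scale off at its own distance from a hyperplane follows classical extension arguments \cite{stein}.

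\section{Personalized Federated Learning and the Cost of Adaptation}\label{sec:model}

For user $i$, define
\[
z_i(w):=w-\alpha\nabla f_i(w),\qquad J_i(w):=I-\alpha\nabla^2f_i(w),\qquad g_i(w):=\nabla f_i(z_i(w)).
\]
Then $\nabla F_i=J_ig_i$, and hence
\begin{equation}\label{eq:split}
\nabla F_i(w')-\nabla F_i(w)=J_i(w)\big(g_i(w')-g_i(w)\big)+\big(J_i(w')-J_i(w)\big)g_i(w').
\end{equation}
The first term can be of order $L\|w'-w\|$, but it is predicted up to second order by the Gauss--Newton matrix
\begin{equation}
M_i(w):=J_i(w)\,\nabla^2f_i(z_i(w))\,J_i(w).
\end{equation}
The second term is at most $\alpha\rho\|g_i(w')\|\,\|w'-w\|$. It need not vanish at a stationary point of $F$, since heterogeneous users have nonzero gradients there. We will see that this term sets the number of rounds.

Users participate as in \cite{source}. In each \emph{round}, a set of $rn$ users is drawn uniformly at random, independently of the past, where $r\in(0,1]$ and $rn$ is an integer. The server sends messages to these users, and each of them computes on its own data and replies. The server and the users may keep any state and may share randomness. A \emph{query} by user $i$ returns the value and all available derivatives of $l_i(\cdot\,;x,y)$ at a chosen point, for one data point. A \emph{$Q$-query algorithm} is any protocol of this form in which the losses are accessed only through at most $Q$ adaptive queries per active user and round. At the end, the server outputs a point.

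\section{Personalized FedGN}\label{sec:alg}

In this section, we describe the Personalized Federated Gauss--Newton method (Per-FedGN). Write $\tnabla f_i(w,\D)$ and $\tnabla^2f_i(w,\D)$ for the average gradient and Hessian of $l_i$ over an i.i.d.\ batch $\D$. We use the meta-gradient estimate of \cite{source},
\begin{equation}\label{eq:est}
\tnabla F_i(w):=\big(I-\alpha\tnabla^2f_i(w,\D'')\big)\,\tnabla f_i\big(w-\alpha\tnabla f_i(w,\D),\D'\big),
\end{equation}
with three fresh independent batches of size $D$ at every evaluation. With three such batches of size $D_M$, we estimate $M_i(a)$ by $\tilde M_i:=\tilde J\tilde H\tilde J$, where
\begin{equation}\label{eq:estM}
\tilde J:=I-\alpha\clip\tnabla^2f_i(a,\D''),\qquad \tilde H:=\clip\tnabla^2f_i\big(a-\alpha\tnabla f_i(a,\D),\D'\big),
\end{equation}
and $\clip$ truncates the eigenvalues of a symmetric matrix to $[-L,L]$.

The method runs in epochs of $P$ steps. At the first point $a$ of an epoch, each user computes $\tilde M_i$ and uploads it, $p$ columns at a time. The server keeps only the average $\bar M$. During the epoch, it tracks the average of the residuals
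\begin{equation}
R_i(w):=\nabla F_i(w)-\tilde M_i(w-a),\qquad\text{estimated by}\qquad \tilde R_i(w):=\tnabla F_i(w)-\tilde M_i(w-a),
\end{equation}
and takes trust-region steps of radius $\eta$. Algorithm~\ref{alg} lists the steps. Every message has at most $p+1$ vectors of $\R^d$, where $p\in\{1,\dots,d\}$. For $p=1$, messages are at most twice as long as those of Per-FedAvg.

\begin{algorithm}[tb]
\caption{Personalized Federated Gauss--Newton (Per-FedGN)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} initial point $w^{\rm in}$, radius $\eta$, epoch length $P$, number of steps $T$ (a multiple of $P$).
\STATE Set $a=w^{\rm in}$;
\FOR{each of $T/P$ epochs}
\STATE When first active in this epoch, user $i$ receives $a$, computes $\tilde M_i$ and $y_i=\tnabla F_i(a)$, and sends $y_i$;
\STATE Run rounds, each active user sending up to $p$ new columns of $\tilde M_i$, until all are uploaded;
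\STATE Server sets $\bar M=\frac1n\sum_i\tilde M_i$, \ $u_0=\bar y=\frac1n\sum_iy_i$, \ $w_0=a$;
\FOR{$t:0$ to $P-1$}
\IF{$t\ge1$}
\STATE Server sends $w_t$ and $w_{t-1}$ to the active set $\A_t$ of a new round;
\STATE Each $i\in\A_t$ computes $\tilde R_i(w_t)$ and $\tilde R_i(w_{t-1})$, and sends $X_i=\tilde R_i(w_t)-(1-r)\tilde R_i(w_{t-1})-ry_i$;
\STATE It then replaces $y_i$ by $\tilde R_i(w_t)$ and includes the change in the same message;
\STATE Server sets $u_t=(1-r)u_{t-1}+r\bar y+\frac1{rn}\sum_{i\in\A_t}X_i$, and then updates $\bar y=\frac1n\sum_iy_i$;
\ENDIF
\STATE Server sets $v_t=u_t+\bar M(w_t-a)$ and finds $s_t\in\arg\min_{\|s\|\le\eta}\{v_t^\top s+\frac12s^\top\bar Ms\}$;
\STATE Server sets $w_{t+1}=w_t+s_t$ and gives this point the score $q_t=\|v_t+\bar Ms_t\|$;
\ENDFOR
\STATE Set $a=w_P$;
\ENDFOR
\STATE \textbf{Output:} a uniformly random point among the $\lceil T/2\rceil$ points with the lowest scores.
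\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

In this section, we bound the number of rounds from above and from below. The solution concept and the five assumptions are those of \cite{source}. Matrix norms are spectral norms, and $\Delta>0$ is an upper bound on $F(w^{\rm in})-\inf F$. All proofs are in the appendix.

\begin{definition}
A random point $\hat w$ is an $\eps$-approximate first-order stationary point ($\eps$-FOSP) of \eqref{eq:F} if $\E\|\nabla F(\hat w)\|^2\le\eps$.
\end{definition}

\begin{assumption}\label{a1}
Every $f_i$ is bounded below.
\end{assumption}
\begin{assumption}\label{a2}
Every $f_i$ is twice continuously differentiable, with $\|\nabla f_i(w)\|\le B$ and $\|\nabla^2f_i(w)\|\le L$ for all $w$.
\end{assumption}
\begin{assumption}\label{a3}
Every $\nabla^2f_i$ is $\rho$-Lipschitz, where $\rho>0$.
\end{assumption}
\begin{assumption}\label{a4}
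For all $i$ and $w$, the single-sample gradient and Hessian are unbiased, and
\[
\E\|\nabla l_i(w;x,y)-\nabla f_i(w)\|^2\le\sigma_G^2,\qquad \E\|\nabla^2l_i(w;x,y)-\nabla^2f_i(w)\|^2\le\sigma_H^2.
\]
\end{assumption}
\begin{assumption}\label{a5}
For all $w$,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma_G^2,\qquad \frac1n\sum_{i=1}^n\|\nabla^2f_i(w)-\nabla^2f(w)\|^2\le\gamma_H^2.
\]
\end{assumption}

\subsection{On the Connection of Task Similarity and Curvature}\label{sec:curv}

The first lemma makes the discussion of \eqref{eq:split} precise.

\begin{lemma}\label{lem:rem}
Let Assumptions~\ref{a2} and~\ref{a3} hold and $\alpha\in[0,1/L]$. If $w$ and $w'$ lie within distance $\varrho$ of $a$, then
\[
\|\nabla F_i(w')-\nabla F_i(w)-M_i(a)(w'-w)\|\le\big(\alpha\rho\|g_i(w')\|+12\rho\varrho\big)\|w'-w\|.
\]
\end{lemma}

Next, we bound the adapted gradients $g_i$ by the heterogeneity. Given the accuracy $\eps>0$, set
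\begin{equation}\label{eq:G}
G:=\begin{cases}\min\big\{B,\ (\gamma_G^2+B\sqrt\eps)^{1/2}\big\}&\text{if }\alpha\le1/(2L),\\ B&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:g}
Let Assumptions~\ref{a2} and~\ref{a5} hold. Then, for every $w$,
\[
\frac1n\sum_{i=1}^n\|g_i(w)\|^2\le64\,G^2\Big(1+\frac{\|\nabla F(w)\|}{\sqrt\eps}\Big).
\]
\end{lemma}

\subsection{Convergence Analysis of Per-FedGN Algorithm}

We first record the errors of the two estimates. The first bound is a variant of a lemma in \cite{source}.

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{a2}--\ref{a4} hold and $\alpha\in[0,1/L]$. For fixed $w$ and $a$, we have $\E\|\tnabla F_i(w)-\nabla F_i(w)\|^2\le\sigma_F^2$ and $\E\|\tilde M_i-M_i(a)\|^2\le\sigma_M^2$, where
\[
\sigma_F:=\frac{4\sigma_G+\alpha\sigma_H(B+\sigma_G)}{\sqrt D},\qquad \sigma_M:=\frac{16\sqrt d\,\sigma_H+4\alpha\rho\sigma_G}{\sqrt{D_M}}.
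\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a5} hold, $\alpha\in[0,1/L]$ and $\eps>0$. Put $c_0=10^{-4}$ and
\[
\Lambda:=1+\frac1{r\sqrt n},\qquad P:=\Big\lceil\frac{\lceil d/p\rceil+\log n}{r}\Big\rceil,\qquad
\eta:=\min\Big\{\frac{c_0\sqrt\eps}{\Lambda\alpha\rho G},\ \Big(\frac{c_0\sqrt\eps}{\Lambda\rho P}\Big)^{1/2}\Big\},
\]
where $1/0=\infty$. Let $T$ be the smallest multiple of $P$ with $T\ge8\Delta/(\eta\sqrt\eps)$. Choose the batch sizes so that $\sigma_F\le c_0r\sqrt\eps$ and $\sigma_M\le\rho P\eta$. Then Algorithm~\ref{alg} outputs an $\eps$-FOSP, and its expected number of rounds is at most an absolute constant times
\begin{equation}\label{eq:upper}
\frac{\Lambda\,\alpha\rho G\,\Delta}{\eps}+\frac{\sqrt{\Lambda\rho P}\,\Delta}{\eps^{3/4}}+P.
\end{equation}
\end{theorem}

The count includes the rounds spent uploading matrices. For $\alpha\le1/(2L)$ we have $G\le\gamma_G+\sqrt B\,\eps^{1/4}$, so \eqref{eq:upper} is at most
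\[
\Lambda\alpha\rho\gamma_G\Delta/\eps+\bigO(\eps^{-3/4}).
\]
The dimension and the message size enter only the lower-order term, and for $p=d$ the bound does not depend on $d$. Both batch sizes can be taken of order $1/\eps$. Each user therefore draws $\bigO(\eps^{-2})$ samples, compared with $\bigO(\eps^{-3})$ in the corollary of \cite{source} once its bias term is made of order $\eps$ for fixed $\alpha$.

Two special cases are worth noting. For $\alpha=0$ and $r=p=1$, the bound reduces, up to the $\log n$ in $P$, to the lazy Hessian rate $\sqrt{\rho d}\,\Delta/\eps^{3/4}$ of \cite{lazy}. The order $\eps^{-3/4}$ persists for all $\alpha=\bigO(\eps^{1/4})$. This includes the choice $\alpha=\bigO(\eps^{1/2})$ that \cite{source} proposes for removing the bias.

\subsection{A Lower Bound for All Algorithms}

For fixed $\alpha>0$, the leading term cannot be removed, even by exchanging exact derivatives of every order.

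\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Fix $n\ge2$, $r$, and positive numbers $L,\rho,B,\gamma_G,\gamma_H,\alpha,\Delta$ with $\gamma_G\le B$. There is $\eps_0>0$, depending only on these, such that the following holds for all $\eps\le\eps_0$, $Q\ge1$ and $d\ge\eps^{-9}\log(2Q)$. Suppose a randomized $Q$-query algorithm outputs an $\eps$-FOSP on every problem in dimension $d$ that satisfies Assumptions~\ref{a1}--\ref{a5} with $\sigma_G=\sigma_H=0$ and has $F(0)-\inf F\le\Delta$. Then, on one such problem, its expected number of rounds is at least
\[
c_1\Big(\gamma_G+\frac{\min\{B,\sqrt n\,\gamma_G\}}{rn}\Big)\frac{\alpha\rho\Delta}{\eps}.
\]
\end{theorem}

The condition $\gamma_G\le B$ loses nothing, since Assumption~\ref{a2} implies the first part of Assumption~\ref{a5} with $\gamma_G=B$.

We outline the construction. Two groups of users have opposite slopes along one coordinate $y$. The slopes cancel in $f$, but after adaptation they put the derivative $\partial_yh$ of a small perturbation $h$ of the losses into $F$. We want this derivative to be a hard chain with about $1/\eps$ links, while $h$ has bounded third derivatives. The usual chain is a sum over its links, so it is both large and rough, and simply multiplying it by a cutoff in $y$ violates the bound. Our chain instead locates the current link by a smooth binary search. It then splits into levels, of which the rough ones are small and the large ones are smooth. Each small level goes into $h$ with its own cutoff, and the large levels go directly into the losses.

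Combining the two theorems gives the optimal number of rounds.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, with any $\sigma_G,\sigma_H\ge0$, let $\alpha\le1/(2L)$. Suppose that $r\ge n^{-1/2}$ or $B\ge\sqrt n\,\gamma_G$. Among algorithms whose number of queries per round is polynomial in $d$ and $1/\eps$, the optimal expected number of rounds, in the worst case over problems and dimensions, is
\[
\Theta\Big(\Big(1+\frac1{r\sqrt n}\Big)\frac{\alpha\rho\gamma_G\Delta}{\eps}\Big)
\]
for all sufficiently small $\eps$, with absolute constants. Per-FedGN with $p=d$ attains it.
\end{corollary}

\begin{remark}
Per-FedGN saves rounds at the cost of memory and computation. Each user stores a $d\times d$ matrix, and the server solves a trust-region subproblem at every step. With $p=1$ the leading term is unchanged, but it dominates only once $\eps$ is small in terms of $d$.
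\end{remark}

\begin{remark}
Our two bounds may differ when $\alpha>1/(2L)$, or when both $r<n^{-1/2}$ and $B<\sqrt n\gamma_G$. We do not claim that the lower-order term in \eqref{eq:upper} is optimal.
\end{remark}

\section{Conclusion}

We studied the number of communication rounds needed for the MAML formulation of personalized FL with nonconvex losses. We showed that the curvature of the losses, and its variation across users, can be removed from the leading term. What remains is the product of the adaptation stepsize, the Lipschitz constant of the Hessians and the gradient heterogeneity, and we proved that no algorithm avoids this cost. The optimal count for short messages in very high dimension remains open.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Intermediate Notes}

We write $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$ and use three standard facts.

First, let $M$ be symmetric and let $s$ minimize $v^\top s+\frac12s^\top Ms$ over $\|s\|\le\eta$. Then there is $\lambda\ge0$ with $v+Ms=-\lambda s$, $M+\lambda I\succeq0$ and $\lambda(\eta-\|s\|)=0$ \cite{more}. Consequently,
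\begin{equation}\label{eq:tr}
v^\top s+\tfrac12s^\top Ms=-\tfrac12s^\top(M+\lambda I)s-\tfrac\lambda2\|s\|^2\le-\tfrac\eta2\|v+Ms\|.
\end{equation}

Second, if $\A$ is a uniformly random subset of size $rn$, then for fixed vectors $X_1,\dots,X_n$,
\begin{equation}\label{eq:sampling}
\E\Big\|\frac1{rn}\sum_{i\in\A}X_i-\frac1n\sum_{i=1}^nX_i\Big\|^2\le\frac1{rn}\cdot\frac1n\sum_{i=1}^n\|X_i\|^2.
\end{equation}

Third, if $\xi$ is uniform on the unit sphere of an $m$-dimensional subspace and $u\neq0$ is fixed, then \cite{ball}
\begin{equation}\label{eq:cap}
\Pr\big(|\xi^\top u|\ge t\big)\le2\exp\big(-mt^2/(2\|u\|^2)\big).
\end{equation}

\section{Proofs of results in Subsection~\ref{sec:curv}}

\subsection{Proof of Lemma~\ref{lem:rem}}
The second term of \eqref{eq:split} has norm at most $\alpha\rho\|g_i(w')\|\|w'-w\|$. With $w_\tau:=w+\tau(w'-w)$, the first term equals
\[
\int_0^1J_i(w)\,\nabla^2f_i(z_i(w_\tau))\,J_i(w_\tau)\,(w'-w)\,d\tau.
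\]
We have $\|J_i\|\le2$, the map $J_i$ is $\alpha\rho$-Lipschitz, and $z_i$ is $2$-Lipschitz. Replacing the three matrices by their values at $a$, one at a time, changes their product by at most $2\alpha L\rho\varrho+8\rho\varrho+2\alpha L\rho\varrho\le12\rho\varrho$. \qed

\subsection{Proof of Lemma~\ref{lem:g}}
Let $S^2:=\frac1n\sum_i\|g_i(w)\|^2$. Since $S\le B$, only the case $\alpha L\le1/2$ and $G^2=\gamma_G^2+B\sqrt\eps$ needs proof. With $z:=w-\alpha\nabla f(w)$,
\[
\|g_i(w)-\nabla f(z)\|\le\alpha L\|\nabla f_i(w)-\nabla f(w)\|+\|\nabla f_i(z)-\nabla f(z)\|.
\]
So the $g_i(w)$ have standard deviation at most $2\gamma_G$ around their mean $\bar g$, and $S\le\|\bar g\|+2\gamma_G$. Also $\bar g=\nabla F(w)+\frac\alpha n\sum_i\nabla^2f_i(w)g_i(w)$, which gives $\|\bar g\|\le\|\nabla F(w)\|+S/2$. Hence
\[
S\le2\|\nabla F(w)\|+4\gamma_G.
\]
If $\|\nabla F(w)\|\le2\gamma_G$, then $S^2\le64\gamma_G^2\le64G^2$. Otherwise $S^2\le BS\le4B\|\nabla F(w)\|\le4G^2\|\nabla F(w)\|/\sqrt\eps$. \qed

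\section{Proof of Lemma~\ref{lem:noise}}
Write \eqref{eq:est} as $\hat J\hat g$, so that the error is $(\hat J-J_i)\hat g+J_i(\hat g-g_i)$. Conditioning on $\D$ gives
\[
\|\hat g-g_i\|_{L^2}\le(1+\alpha L)\sigma_G/\sqrt D,\qquad \|\hat g\|_{L^2}\le B+\sigma_G.
\]
Given $\hat g$, the vector $(\hat J-J_i)\hat g$ is an average of $D$ independent centered vectors, each with second moment at most $\alpha^2\sigma_H^2\|\hat g\|^2$. Together with $\|J_i\|\le2$, this proves the first claim.

By passing to the Frobenius norm, a batch Hessian has error at most $\sigma':=\sqrt{d/D_M}\,\sigma_H$ in $L^2$. If $X$ is symmetric and $\|H\|\le L$, then $\|\clip X-X\|=(\|X\|-L)_+\le\|X-H\|$. So clipping at most doubles the error, and
\[
\|\tilde J-J_i(a)\|_{L^2}\le2\alpha\sigma',\qquad \|\tilde H-\nabla^2f_i(z_i(a))\|_{L^2}\le2\sigma'+\alpha\rho\sigma_G/\sqrt{D_M}.
\]
Since $\|\tilde J\|\le2$ and $\|\tilde H\|\le L$, we have $\|\tilde M_i-M_i(a)\|\le4L\|\tilde J-J_i(a)\|+4\|\tilde H-\nabla^2f_i(z_i(a))\|$. The second claim follows. \qed

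\section{An Intermediate Result}
Consider one epoch. Let $R:=\frac1n\sum_iR_i$ and $e_t:=u_t-R(w_t)$, and define
\[
\mu_{i,t}:=\alpha\rho\|g_i(w_{t+1})\|+14\rho P\eta+\|\tilde M_i-M_i(a)\|,\qquad \mu_t^2:=\frac1n\sum_i\mu_{i,t}^2.
\]
The epoch stays within distance $P\eta$ of $a$. For $w'$ on the segment $[w_t,w_{t+1}]$ we have $\|g_i(w')\|\le\|g_i(w_{t+1})\|+2L\eta$. Lemma~\ref{lem:rem} therefore gives
\begin{equation}\label{eq:lip}
\|R_i(w')-R_i(w_t)\|\le\eta\mu_{i,t}\qquad\text{for all }w'\in[w_t,w_{t+1}].
\end{equation}
The next proposition adapts the analysis of \cite{zerosarah} to inexact residuals.

\begin{proposition}\label{prop:est}
In every epoch, with $S:=\eta^2\sum_{t=0}^{P-1}\E\mu_t^2$,
\[
\sum_{t=0}^{P-1}\E\|e_t\|^2\le\frac{20S}{r^2n}+\frac{24P\sigma_F^2}{r^2}.
\]
\end{proposition}
\begin{proof}
Let $y_{i,t}$ be the value of $y_i$ after step $t$, and let $Y_t:=\frac1n\sum_i\E\|y_{i,t}-R_i(w_t)\|^2$. Then $Y_0\le\sigma_F^2$. The point $w_t$ is fixed before $\A_t$ is drawn, and each user is active with probability $r$. By \eqref{eq:lip} and $\|x+x'\|^2\le(1+\frac r2)\|x\|^2+(1+\frac2r)\|x'\|^2$,
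\[
Y_t\le r\sigma_F^2+\big(1-\tfrac r2\big)Y_{t-1}+\tfrac2r\,\eta^2\E\mu_{t-1}^2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:Y}
r^2\sum_{t=0}^{P-1}Y_t\le4S+4rP\sigma_F^2.
\end{equation}
For $t\ge1$, the noiseless version of $X_i$ is
\[
X_i^\circ:=\big[R_i(w_t)-R_i(w_{t-1})\big]+r\big[R_i(w_{t-1})-y_{i,t-1}\big].
\]
The update of $u_t$ reads $e_t=(1-r)e_{t-1}+\xi_t+\xi_t'$, where
\[
\xi_t:=\frac1{rn}\sum_{i\in\A_t}X_i^\circ-\frac1n\sum_{i=1}^nX_i^\circ,\qquad \xi_t':=\frac1{rn}\sum_{i\in\A_t}(X_i-X_i^\circ).
\]
Split $e_t=e_t'+e_t''$, where $e_t':=\sum_{j=1}^t(1-r)^{t-j}\xi_j$. Since $\|e_0\|_{L^2}\le\sigma_F$ and $\|\xi_t'\|_{L^2}\le2\sigma_F$, the triangle inequality gives $\|e_t''\|_{L^2}\le2\sigma_F/r$. This step does not require unbiased estimates.

The $\xi_t$ are martingale differences, and \eqref{eq:sampling} gives $\E\|\xi_t\|^2\le\frac2{rn}(\eta^2\E\mu_{t-1}^2+r^2Y_{t-1})$. By orthogonality and \eqref{eq:Y},
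\[
\sum_t\E\|e_t'\|^2\le\frac1r\sum_t\E\|\xi_t\|^2\le\frac{2}{r^2n}\big(5S+4rP\sigma_F^2\big)\le\frac{10S}{r^2n}+8P\sigma_F^2.
\]
The claim follows from $\|e_t\|^2\le2\|e_t'\|^2+2\|e_t''\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Number the steps of all epochs consecutively by $t=0,\dots,T-1$, and define
\[
\delta_t:=\|e_t\|+\eta\mu_t,\qquad \mathcal E^2:=\frac1T\sum_t\E\delta_t^2,\qquad \bar q:=\frac1T\sum_tq_t,\qquad A:=\frac1T\sum_t\E\|\nabla F(w_{t+1})\|.
\]
Note that $A\le2B$ is finite.

\medskip\noindent\textbf{Descent.} Within an epoch, $\nabla F(w)=R(w)+\bar M(w-a)$. By \eqref{eq:lip}, for $\tau\in[0,1]$,
\[
\|\nabla F(w_t+\tau s_t)-v_t-\tau\bar Ms_t\|=\|R(w_t+\tau s_t)-u_t\|\le\delta_t.
\]
Taking $\tau=1$, and separately integrating over $\tau$ and using \eqref{eq:tr}, we obtain
\begin{equation}\label{eq:descent}
\|\nabla F(w_{t+1})\|\le q_t+\delta_t,\qquad F(w_{t+1})\le F(w_t)-\tfrac\eta2q_t+\eta\delta_t.
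\end{equation}
Summing the second inequality gives $\bar q\le\frac{2\Delta}{\eta T}+\frac2T\sum_t\delta_t$ on every sample path. By the choice of $T$,
\begin{equation}\label{eq:q}
\|\bar q\|_{L^2}\le\tfrac14\sqrt\eps+2\mathcal E,\qquad A\le\tfrac14\sqrt\eps+3\mathcal E.
\end{equation}

\medskip\noindent\textbf{Errors.} Lemmas~\ref{lem:g} and~\ref{lem:noise}, with $\sigma_M\le\rho P\eta$, give
\[
\frac1T\sum_t\E\mu_t^2\le192(\alpha\rho G)^2\Big(1+\frac A{\sqrt\eps}\Big)+591(\rho P\eta)^2.
\]
By Proposition~\ref{prop:est} and the choices of $\eta$ and $\sigma_F$,
\[
\mathcal E^2\le40\Lambda^2\eta^2\cdot\frac1T\sum_t\E\mu_t^2+\frac{48\sigma_F^2}{r^2}\le4\cdot10^4c_0^2\,(\eps+A\sqrt\eps).
\]
By \eqref{eq:q}, the number $x:=\mathcal E/\sqrt\eps$ satisfies $x^2\le4\cdot10^{-4}(\frac54+3x)$. Hence $\mathcal E\le\sqrt\eps/12$.

\medskip\noindent\textbf{Output.} Let $w_{\hat t+1}$ be the output. At least $T/2$ scores are no smaller than $q_{\hat t}$, so $q_{\hat t}\le2\bar q$. Given the run, each index is chosen with probability at most $2/T$, so $\E\delta_{\hat t}^2\le2\mathcal E^2$. By \eqref{eq:descent} and \eqref{eq:q},
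\[
\|\nabla F(w_{\hat t+1})\|_{L^2}\le2\|\bar q\|_{L^2}+\sqrt2\,\mathcal E\le\tfrac12\sqrt\eps+6\mathcal E\le\sqrt\eps.
\]

\medskip\noindent\textbf{Rounds.} An upload phase ends once every user has been active $\lceil d/p\rceil$ times. For $k\ge2\lceil d/p\rceil/r$, the Chernoff bound and a union bound show that it lasts more than $k$ rounds with probability at most $ne^{-rk/8}$. Its expected length is therefore $\bigO(P)$. The rest of the epoch takes $P-1$ rounds. So the expected total is $\bigO(T)$, and $T\le P+8\Delta/(\eta\sqrt\eps)$ gives \eqref{eq:upper}. \qed

\section{Intermediate Results for the Lower Bound}\label{app:constr}

The notation of the last two appendices is independent of that of Algorithm~\ref{alg}. The letter $C$ denotes absolute constants. All auxiliary functions are $C^\infty$. We write $\|\nabla^j\phi\|$ for the operator norm of the $j$th derivative. For $j\le3$, by polarization, it is at most $C$ times the largest $j$th derivative along a unit direction.

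Fix a nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta(t)+\theta(1-t)=1$. Let $N\ge1$ and $T:=2^N$.

\subsection{A chain organized as a binary search}
Fix nonincreasing functions $q_0:\R\to[0,6]$ and $q:\R\to[0,2]$ such that
\begin{itemize}
\item $q_0'=-1$ on $[-2,2]$ and $q_0'=0$ outside $[-3,3]$;
\item $q'=-1$ on $[\frac12,1]$ and $q'=0$ outside $[\frac14,2]$.
\end{itemize}
Let $s_k:=2\cdot2^{9k/10}$ and $E_0:=6$. For $k\ge1$, let
\[
q_k(t):=s_k\,q(t/s_k),\qquad \theta_k(t):=\theta\Big(\frac{t-s_{k-1}}{s_k-s_{k-1}}\Big),\qquad E_k:=2E_{k-1}+4s_k.
\]
Then $q_k'=-1$ on $[s_{k-1},s_k]$. Also $E_k\le C2^k$, because $\sum_ks_k2^{-k}<\infty$.

A \emph{block of level $k$} is a set $I=\{(j-1)2^k+1,\dots,j2^k\}\subseteq\{1,\dots,T\}$. We write $e$ for its largest element. If $k\ge1$, we write $I^-$ and $I^+$ for its left and right halves, and $m$ for the largest element of $I^-$. For $x\in\R^T$, define
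\[
\varphi_I(x):=\begin{cases}q_0(x_e)&k=0,\\ E_{k-1}(1-\theta_k(x_m))+q_k(x_m)+q_k(x_e)&k\ge1.\end{cases}
\]
Set $\Phi^I:=\varphi_I$ for $k=0$, and recursively
\[
\Phi^I:=\varphi_I+(1-\theta_k(x_m))\,\Phi^{I^-}+\theta_k(x_m)\,\Phi^{I^+}.
\]
The chain is $\Phi:=\Phi^{\{1,\dots,T\}}$. Define weights by $p_{\{1,\dots,T\}}:=1$, $p_{I^-}:=p_I\,(1-\theta_k(x_m))$ and $p_{I^+}:=p_I\,\theta_k(x_m)$. The weights of each level sum to one. Unrolling the recursion gives
\[
\Phi=\sum_{k=0}^N\Phi_k,\qquad \Phi_k:=\sum_{I\text{ of level }k}p_I\varphi_I\ge0.
\]
Let $\Phi_0^+$ and $\Phi_0^-$ be the parts of the sum $\Phi_0$ with $e$ odd and $e$ even, respectively.

\begin{lemma}\label{lem:tree}
The following hold.
\begin{enumerate}
\item[(a)] $0\le\Phi\le E_N$ and $\partial_l\Phi\le0$ for all $l$. Also, $\partial_l\Phi(x)=0$ if $|x_l|>2s_N$.
\item[(b)] If $x_T\le1$ and $\min_lx_l\ge-2$, then some $l$ has $x_l\le s_N$ and $\partial_l\Phi(x)\le-1$.
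\item[(c)] $\|\nabla^j\Phi_k\|\le C2^ks_k^{-j}$ and $\|\nabla^j\Phi_0^\pm\|\le C$ for $0\le j\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By induction, $0\le\Phi^I\le E_k$ for a block of level $k$. For $k\ge1$,
\begin{equation}\label{eq:partial}
\begin{split}
\partial_l\Phi^I={}&(1-\theta_k(x_m))\,\partial_l\Phi^{I^-}+\theta_k(x_m)\,\partial_l\Phi^{I^+}+\mathbf 1_{l=e}\,q_k'(x_e)\\
&+\mathbf 1_{l=m}\Big[q_k'(x_m)+\theta_k'(x_m)\big(\Phi^{I^+}-\Phi^{I^-}-E_{k-1}\big)\Big].
\end{split}
\end{equation}
By induction again, every term is nonpositive. The last claim holds because all $q_k'$ and $\theta_k'$ vanish outside $[-2s_N,2s_N]$.

(b) We show by induction that if $I$ has level $k$ and $x_e\le s_k$, then some $l\in I$ has $x_l\le s_k$ and $\partial_l\Phi^I\le-1$. For $k=0$ we have $x_e\in[-2,2]$, and we take $l=e$. Let $k\ge1$. If $x_e$ or $x_m$ lies in $[s_{k-1},s_k]$, that coordinate works by \eqref{eq:partial}. Otherwise $x_e<s_{k-1}$, and there are two cases. If $x_m<s_{k-1}$, then $\theta_k(x_m)=0$ and the induction hypothesis applies to $I^-$. If $x_m>s_k$, then $\theta_k(x_m)=1$ and it applies to $I^+$. In both cases \eqref{eq:partial} completes the step.

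(c) Fix a unit vector $\xi$, and let $W_{k,j}$ be the sum of $|\partial_\xi^jp_I|$ over the blocks of level $k$. Then $W_{k,0}=1$, and $W_{N,j}=0$ for $j\ge1$. The Leibniz rule and $|\theta_k^{(j)}|\le Cs_k^{-j}$ give
\[
W_{k-1,j}\le W_{k,j}+C\sum_{i<j}W_{k,i}\,s_k^{i-j}.
\]
By induction on $j=1,2,3$, we get $W_{k,j}\le C\sum_{l>k}s_l^{-j}\le Cs_k^{-j}$. Since $|\partial_\xi^j\varphi_I|\le C2^ks_k^{-j}$, the Leibniz rule gives $\sum_I|\partial_\xi^j(p_I\varphi_I)|\le C2^ks_k^{-j}$, where the sum is over level $k$. This implies both bounds.
\end{proof}

\subsection{A penalty for negative coordinates}
Lemma~\ref{lem:tree}(b) does not cover points with a coordinate below $-2$, so we add a penalty for them. Let $\Xi(t):=2\int_0^t\int_0^s\theta(s')\,ds'\,ds$. Then
\[
0\le\Xi(t)\le t_+^2,\qquad 0\le\Xi''\le2,\qquad (\Xi')^2\le4\Xi,\qquad \Xi'(t)=2t-1\ge t\ \text{ for }t\ge1.
\]
Fix a nondecreasing $\Gamma$ with $\Gamma(t)=t$ for $t\le1$ that is constant on $[2,\infty)$. Let $\tau_k:=\frac12(1+2^{-k/5})$ and $\delta_k:=\tau_{k-1}-\tau_k$, so that $1/\delta_k\le C2^{k/5}$. For $1\le k\le2N$, define
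\[
S_k(x):=\sum_{l=1}^T\delta_k^2\,\Xi\Big(\frac{-x_l-\tau_k}{\delta_k}\Big),\qquad \Pi_k(x):=2^k\,\Gamma\big(S_k(x)/4^k\big).
\]

\begin{lemma}\label{lem:pen}
The following hold.
\begin{enumerate}
\item[(a)] $\Pi_k(0)=0$ and $\partial_l\Pi_k\le0$. Also, $\partial_l\Pi_k(x)=0$ if $x_l\ge-\frac12$.
\item[(b)] If $\min_lx_l<-2$ and $\|x\|\le4^N$, then $\|\nabla\Pi_k(x)\|\ge\frac12$ for some $k$.
\item[(c)] $0\le\Pi_k\le C2^k$, $\|\nabla\Pi_k\|\le C$, and $\|\nabla^2\Pi_k\|,\|\nabla^3\Pi_k\|\le C2^{-4k/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\Xi'\ge0$ and $\tau_k>\frac12$.

For (b), let $D_k:=\big(\sum_l(-x_l-\tau_k)_+^2\big)^{1/2}$. Then $D_0>1$ and $D_{2N}\le2^{2N}$. Let $k\ge1$ be the first index with $D_k\le2^k$. Then $S_k\le D_k^2\le4^k$, so $\nabla\Pi_k=2^{-k}\nabla S_k$. If $x_l\le-\tau_{k-1}$, the argument of $\Xi$ is at least $1$, and so $|\partial_lS_k|\ge-x_l-\tau_k\ge-x_l-\tau_{k-1}$. Hence $\|\nabla S_k\|\ge D_{k-1}>2^{k-1}$.

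For (c), the derivatives of $\Pi_k$ vanish unless $S_k\le2\cdot4^k$. In that region,
\[
\|\nabla S_k\|\le2\sqrt{S_k}\le3\cdot2^k,\qquad \|\nabla^2S_k\|\le2,\qquad \|\nabla^3S_k\|\le C/\delta_k.
\]
The chain rule bounds the first three derivatives of $\Pi_k$ by $C$, $C2^{-k}$ and $C(4^{-k}+2^{-k}/\delta_k)$.
\end{proof}

\subsection{Hiding the coordinates}
Let $U\in\R^{(d-1)\times T}$ have orthonormal columns $U_1,\dots,U_T$. For $u\in\R^{d-1}$, put
\[
x:=U^\top u,\qquad \chi(u):=1-\theta\big(\|u\|/16^N-1\big),\qquad \Upsilon(u):=\sqrt{16^N+\|u\|^2}-4^N.
\]
Set $\Pi_0:=0$, and $\Phi_k:=0$ for $k>N$. Define
\[
\phi_k(u):=\chi(u)\,\big(\Phi_k(x)+\Pi_k(x)\big)\quad(0\le k\le2N),\qquad \Psi:=\sum_{k=0}^{2N}\phi_k+\Upsilon.
\]
Also let $\phi_0^\pm(u):=2\chi(u)\Phi_0^\pm(x)$, let $\phi_k^\pm:=\phi_k$ for $k\ge1$, and let $\phi_k^\pm:=0$ for $k<0$.

In the Leibniz expansion of a derivative of $\phi_k^\pm$, every term that differentiates $\chi$ is at most $C4^N/16^N\le C2^{-4k/5}$. So Lemmas~\ref{lem:tree}(c) and~\ref{lem:pen}(c) give
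\begin{equation}\label{eq:levels}
0\le\phi_k^\pm\le C_02^k,\qquad \|\nabla\phi_k^\pm\|\le C2^{\min\{k,N\}/10},\qquad \|\nabla^2\phi_k^\pm\|,\ \|\nabla^3\phi_k^\pm\|\le C2^{-4k/5},
\end{equation}
with an absolute constant $C_0$. Moreover, $\|\nabla\Upsilon\|\le1$ and $\|\nabla^2\Upsilon\|,\|\nabla^3\Upsilon\|\le C4^{-N}$.

\begin{lemma}\label{lem:psi}
Let $N$ exceed a suitable absolute constant. If $\|u\|\ge4^N$ or $U_T^\top u\le1$, then $\|\nabla\Psi(u)\|\ge\frac12$.
\end{lemma}
\begin{proof}
Suppose $\|u\|\ge4^N$, and differentiate along $u/\|u\|$. The term $\Upsilon$ contributes at least $1/\sqrt2$. Differentiating $\chi$ contributes at least $-C4^{-N}$. We have $x^\top\nabla\Pi_k(x)\ge0$ by Lemma~\ref{lem:pen}(a). By Lemma~\ref{lem:tree}(a) and (c),
\[
|x^\top\nabla\Phi(x)|\le2s_N\sqrt T\,\|\nabla\Phi(x)\|\le C2^{3N/2}.
\]
So the directional derivative is at least $1/\sqrt2-C2^{-N/2}\ge\frac12$.

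Now suppose $\|u\|<4^N$ and $x_T\le1$. Then $\chi=1$ near $u$, and
\[
U^\top\nabla\Psi(u)=\nabla\Phi(x)+\sum_k\nabla\Pi_k(x)+\frac{x}{\sqrt{16^N+\|u\|^2}}.
\]
If $\min_lx_l\ge-2$, the coordinate given by Lemma~\ref{lem:tree}(b) is at most $-1+s_N4^{-N}\le-\frac12$ in this vector. Otherwise, restrict the vector to the coordinates with $x_l<0$. There all terms are nonpositive, and by Lemma~\ref{lem:pen}(a) and (b) one of them has norm at least $\frac12$.
\end{proof}

\subsection{The losses}
Fix $n$, an integer $1\le\nu\le n/2$ and a number $\bar\alpha>0$, and let $\omega:=2\nu/n$. Give $\nu$ users the sign $\sigma_i=+1$, another $\nu$ users the sign $\sigma_i=-1$, and the remaining users $\sigma_i=0$.

We let a parameter $\kappa$ tend to $0$, with $N$ chosen so that $\kappa^22^N$ stays between two fixed positive numbers. The symbols $\bigO(\cdot)$ and $o(\cdot)$ refer to this limit. They may depend on the fixed quantities, but not on $d$, $U$ or the point. Constants $C$ remain absolute. Put
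\[
H:=\frac1{\omega\kappa},\qquad b:=\frac H{\bar\alpha},\qquad N_1:=\big\lceil\log_2\kappa^{-5/4}\big\rceil,\qquad t_k:=2^{3k/5}.
\]
For small $\kappa$ we have $0\le N_1<N$ and $\kappa^{-3/4}\le t_{N_1}<H/10$.

Fix an even function $\zeta$, nonincreasing on $[0,\infty)$, with $\zeta=1$ on $[0,1]$, $\zeta'\le-\frac14$ on $[2,4]$ and $\zeta=0$ on $[5,\infty)$. Let $\psi_k(y):=\int_0^y\zeta(t/t_k)\,dt$, so that $|\psi_k^{(j)}|\le Ct_k^{1-j}$ for $0\le j\le3$. For $w=(u,y)\in\R^{d-1}\times\R$, define
\begin{gather*}
h^\pm(u,y):=\sum_{k=-2}^{N_1}\psi_k(y)\big(\phi_k^\pm(u)-(C_0+1)2^k\big),\qquad c(u):=\sum_{k=N_1+1}^{2N}\phi_k(u)+\Upsilon(u),\\
v(y):=\int_0^y2b\tanh\Big(\frac{\kappa^{2/3}t}{2b}\Big)\,dt.
\end{gather*}
The losses are
\begin{equation}\label{eq:losses}
f_i(u,y):=\sigma_iby+\bar f_i(u,y),\qquad \bar f_i(u,y):=-\sigma_i\kappa\,h^{\sigma_i}(u,y)+c(u)+v(y),
\end{equation}
where the term with $h$ is absent if $\sigma_i=0$. In this subsection, $F$ is the objective \eqref{eq:F} of these losses with stepsize $\bar\alpha$.

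We say that user $i$ \emph{owns} an index $l\in\{1,\dots,T\}$ if $\sigma_i=+1$ and $l$ is odd, or if $\sigma_i=-1$ and $l$ is even. For $0\le j\le T$, let $f_i^{[j]}$ be obtained from $f_i$ by replacing the columns $U_l$ with $l>j$ by zero. Define the open set
\[
\mathcal V_j:=\big\{(u,y):\ \|u\|>2\cdot16^N,\ \text{ or }\ |U_l^\top u|<\tfrac14\text{ for all }l>j\big\}.
\]

\begin{proposition}\label{prop:hard}
There are absolute constants $C_1,C_2$ such that the following hold for all small $\kappa$.
\begin{enumerate}
\item[(a)] Each $f_i$ is bounded below, $\|\nabla f_i\|\le4b$, $\|\nabla^2f_i\|=\bigO(\kappa^{1/2})$ and $\|\nabla^3f_i\|\le C_1\kappa$. Also, $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le4\omega b^2$.
\item[(b)] $F(0)-\inf F\le C_2T$.
\item[(c)] $\|\nabla F\|\ge\frac1{10}$ on $\mathcal V_j$ for every $j<T$.
\item[(d)] If user $i$ does not own $j+1$, then $f_i=f_i^{[j]}$ on $\mathcal V_j$.
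\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(a)} By \eqref{eq:levels}, the $k$th summand of $h^\pm$ and its derivatives are bounded by $C$ times the following quantities.
\[
\begin{array}{l|llll}
\text{number of derivatives in }y&0&1&2&3\\\hline
\text{total order }0&2^{8k/5}\\
\text{total order }1&2^{7k/10}&2^k\\
\text{total order }2&2^{-k/5}&2^{k/10}&2^{2k/5}\\
\text{total order }3&2^{-k/5}&2^{-4k/5}&2^{-k/2}&2^{-k/5}
\end{array}
\]
Summing over $k\le N_1$ gives
\begin{equation}\label{eq:h}
|h^\pm|\le C\kappa^{-2},\quad \|\nabla_uh^\pm\|\le C\kappa^{-7/8},\quad |\partial_yh^\pm|\le C\kappa^{-5/4},\quad \|\nabla^2h^\pm\|\le C\kappa^{-1/2},\quad \|\nabla^3h^\pm\|\le C.
\end{equation}
Also, $\partial_yh^\pm=0$ whenever $|y|\ge H/2$. Summing \eqref{eq:levels} over $k>N_1$ gives
\[
c\ge0,\qquad \|\nabla c\|\le CN2^{N/10}=\bigO(\kappa^{-1/4}),\qquad \|\nabla^2c\|,\ \|\nabla^3c\|\le C\kappa.
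\]
Finally, $v\ge0$, $|v'|\le2b$, $0<v''\le\kappa^{2/3}$ and $|v'''|\le\kappa^{4/3}/b=o(\kappa)$.

Since $b$ is of order $1/\kappa$, these estimates give the three derivative bounds. Each $f_i$ is bounded below because $v'(y)\to\pm2b$ as $y\to\pm\infty$. The heterogeneity bound follows from $\|\nabla f_i-\nabla(c+v)\|\le2b|\sigma_i|$.

\medskip\noindent\textbf{(b)} Let $\ey$ be the unit vector along $y$. The adapted point is
\[
z_i=w-\sigma_iH\ey-\bar\alpha\nabla\bar f_i(w).
\]
We substitute it into \eqref{eq:losses} and average. Since $\sum_i\sigma_i=0$ and $H\kappa\nu/n=\frac12$,
\[
F(w)=-\omega bH+\tfrac12\partial_y(h^++h^-)(w)+\frac1n\sum_i\bar f_i(z_i).
\]
The middle term is $\bigO(\kappa^{-5/4})$, and $\bar f_i\ge-C\kappa^{-1}$ everywhere.

At $w=0$, the $u$-part of $z_i$ has norm $\bigO(\kappa^{-1/4})$, and the $y$-part is at most $2H$ in absolute value. Since $c(0)\le\Phi(0)\le E_N$ and $v(y)\le\kappa^{2/3}y^2/2$, we get $\bar f_i(z_i)\le E_N+\bigO(\kappa^{-4/3})$ there. Hence $F(0)-\inf F\le E_N+\bigO(\kappa^{-4/3})\le C_2T$, because $T$ is of order $\kappa^{-2}$.

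\medskip\noindent\textbf{(c)} We treat $y\ge0$. For $y<0$ the same argument applies with the signs of the $y$-derivatives reversed.

First let $y\ge2H$. Then $\nabla^2f_i(w)\ey=v''(y)\ey$, and the $y$-part of $z_i$ is
\[
y_i:=y-\sigma_iH-\bar\alpha v'(y)\ge(1-\bar\alpha\kappa^{2/3})y-H\ge H/2.
\]
So $\partial_yF_i(w)=(1-\bar\alpha v''(y))(\sigma_ib+v'(y_i))$. Averaging gives $\partial_yF(w)\ge\frac12v'(H/2)$, which is of order $\kappa^{-1/3}$.

Now let $0\le y\le2H$. On $\{|y|\le4H\}$ we have $\|\nabla\bar f_i\|=\bigO(\kappa^{-1/3})$, and so $z_i$ lies in this set. Also $\|\nabla^2\bar f_i\|=\bigO(\kappa^{1/2})$ everywhere. Therefore
\begin{align*}
\nabla F_i(w)&=\big(I-\bar\alpha\nabla^2\bar f_i(w)\big)\big(\sigma_ib\,\ey+\nabla\bar f_i(z_i)\big)\\
&=\sigma_ib\,\ey-\sigma_iH\,\nabla\partial_y\bar f_i(w)+\nabla\bar f_i(u,y-\sigma_iH)+\bigO(\kappa^{1/6}).
\end{align*}
Averaging as in (b),
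\begin{equation}\label{eq:gradF}
\nabla F(w)=\tfrac12\nabla\partial_y(h^++h^-)(w)+\frac1n\sum_i\nabla\bar f_i(u,y-\sigma_iH)+o(1).
\end{equation}

If $y\le1$, then $\psi_k'(y)=1$ for all $k\ge0$. By \eqref{eq:h} and $\frac12(\phi_0^++\phi_0^-)=\phi_0$, the $u$-part of \eqref{eq:gradF} is
\[
\sum_{k=0}^{N_1}\nabla\phi_k(u)+\nabla c(u)+\bigO(\kappa^{1/8})+o(1)=\nabla\Psi(u)+o(1).
\]
On $\mathcal V_j$ with $j<T$, Lemma~\ref{lem:psi} shows that its norm is at least $\frac12-o(1)$.

If $1\le y\le2H$, the $y$-part of \eqref{eq:gradF} is $Z_1+Z_2+Z_3+o(1)$, where
\[
Z_1:=\tfrac12\partial_y^2(h^++h^-)(w),\qquad Z_2:=\frac1n\sum_iv'(y-\sigma_iH),\qquad Z_3:=-\frac\kappa n\sum_i\sigma_i\partial_yh^{\sigma_i}(u,y-\sigma_iH).
\]
We bound these terms one by one.
\begin{itemize}
\item We have $\psi_k''(y)\le0$ and $\phi_k^\pm-(C_0+1)2^k\le-2^k$, so all summands of $Z_1$ are nonnegative. The intervals $[2t_k,4t_k]$ with $-2\le k\le N_1$ cover $[1,4t_{N_1}]$. On the $k$th interval, $Z_1\ge2^k/(4t_k)\ge\frac18$.
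\item $Z_2$ vanishes at $y=0$ because $v'$ is odd, and $v''\ge\kappa^{2/3}/2$ on $[-3H,3H]$. Hence $Z_2\ge\kappa^{2/3}y/2$.
\item $Z_3=\bigO(\kappa^{-1/4})$, and $Z_3=0$ if $y\le H/2$.
\end{itemize}
Thus $Z_1+Z_2+Z_3$ is at least $\frac18$ on $[1,4t_{N_1}]$, at least $2\kappa^{-1/12}$ on $[4t_{N_1},H/2]$, and at least $\frac14\kappa^{-1/3}-\bigO(\kappa^{-1/4})$ on $[H/2,2H]$. This proves (c).

\medskip\noindent\textbf{(d)} If $\|u\|>2\cdot16^N$, then $\chi(u)=0$ and $f_i$ does not depend on $U$. Suppose instead that $|x_l|<\frac14$ for all $l>j$. For such $l$ and all $k\ge1$, we have $\theta_k(x_l)=0$ and $q_k(x_l)=q_k(0)$, and the $l$th summand of $S_k$ vanishes. So setting these coordinates to zero changes no weight $p_I$, no $\varphi_I$ of level $k\ge1$, and no $\Pi_k$.

It remains to consider the terms $p_{\{l\}}q_0(x_l)$ with $l>j$. For $l\ge j+2$, the smallest block containing $l-1$ and $l$ has $m=l-1$ and has $l$ in its right half. Hence $p_{\{l\}}$ has a factor $\theta_k(x_{l-1})=0$. The term with $l=j+1$ appears only in the losses of the users who own $j+1$.
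\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{Scaling.} Let $\nu\in\{1,\lfloor n/2\rfloor\}$ and $\omega=2\nu/n$. Set
\[
\beta:=\frac14\min\Big\{B,\frac{\gamma_G}{\sqrt\omega}\Big\},\qquad \ell:=\frac{\omega\alpha\beta\rho}{C_1},\qquad \lambda:=\frac{20\sqrt\eps}{\ell},\qquad \bar\alpha:=\alpha\ell,\qquad \kappa:=\frac{\lambda}{\omega\alpha\beta}.
\]
Let $T=2^N$ be the largest power of two with $T\le\ell\Delta/(400C_2\eps)$. As $\eps\to0$, the number $\bar\alpha$ is fixed, $\kappa$ is proportional to $\sqrt\eps$, and $\kappa^2T$ stays between two fixed positive numbers. So Proposition~\ref{prop:hard} applies for small $\eps$.

Give user $i$ the noiseless loss $\hat f_i(w):=\ell\lambda^2f_i(w/\lambda)$. The objective \eqref{eq:F} of these losses with stepsize $\alpha$ is $\hat F(w)=\ell\lambda^2F(w/\lambda)$. Note that $\ell\lambda b=\beta$. By Proposition~\ref{prop:hard}(a) and (b), the $\hat f_i$ are bounded below, and:
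\begin{itemize}
\item their gradients are at most $4\beta\le B$, with variance across users at most $4\omega\beta^2\le\gamma_G^2$;
\item their Hessians are $\bigO(\kappa^{1/2})$, hence at most $\min\{L,\gamma_H\}$ for small $\eps$;
\item their third derivatives are at most $C_1\kappa\ell/\lambda=\rho$;
\item $\hat F(0)-\inf\hat F\le C_2T\ell\lambda^2\le\Delta$.
\end{itemize}
So the problem is admissible for every $U$. By part (c), $\|\nabla\hat F(w)\|^2\ge4\eps$ whenever $w/\lambda\in\mathcal V_j$ for some $j<T$. From now on we divide all points by $\lambda$ and work with the $f_i$.

\medskip\noindent\textbf{Progress.} Draw $U$ uniformly at random, independently of the algorithm's seed and of the active sets $\A_0,\A_1,\dots$. Let $j_0:=0$. For round $k$, define
\[
j(i,k):=\begin{cases}j_k+1&\text{if user $i$ owns }j_k+1,\\ j_k&\text{otherwise,}\end{cases}\qquad j_{k+1}:=\max_{i\in\A_k}j(i,k).
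\]
No user owns two consecutive indices, so user $i$ never owns $j(i,k)+1$.

Each index has $\nu$ owners. Hence, in each round, $j_k$ increases with conditional probability at most $\pi:=\min\{1,\nu r\}$. For $K:=\lfloor T/(8\pi)\rfloor$, Markov's inequality gives $\Pr(j_K\ge T)\le\frac18$.

\medskip\noindent\textbf{Simulation.} Condition on the seed and the active sets. Consider a simulated run of the first $K$ rounds, in which the queries of user $i$ in round $k$ are answered using $f_i^{[j(i,k)]}$. In this run, such a query is a function of $U_1,\dots,U_j$ with $j=j(i,k)$. If the run stops within $K$ rounds, its output is a function of $U_1,\dots,U_j$ with $j=j_K$. We call $j$ the \emph{index} of the query or output.

Given $U_1,\dots,U_j$, each later column is uniform on the unit sphere of a subspace of dimension at least $d-T$. A point with $\|u\|>2\cdot16^N$ always lies in $\mathcal V_j$. By \eqref{eq:cap} and a union bound, the probability that some query or output of some index $j$ lies outside $\mathcal V_j$ is at most
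\[
2T(KnQ+1)\exp\Big(-\frac{d-T}{128\cdot256^N}\Big).
\]
We have $256^N=T^8=\bigO(\eps^{-8})$, $K=\bigO(1/\eps)$ and $d\ge\eps^{-9}\log(2Q)$. So this probability is at most $\frac18$ for small $\eps$, uniformly in $Q$.

Outside this event, Proposition~\ref{prop:hard}(d) shows that the true and the simulated loss agree in a neighborhood of every query. By induction on the queries, the real run then coincides with the simulated one for $K$ rounds.

\medskip\noindent\textbf{Conclusion.} With probability at least $\frac34$, either the algorithm uses more than $K$ rounds, or its output satisfies $\|\nabla\hat F\|^2\ge4\eps$. The output is an $\eps$-FOSP for every $U$, so the latter event has probability at most $\frac14$. Hence the algorithm uses at least $K+1\ge T/(8\pi)$ rounds with probability at least $\frac12$. For some fixed $U$, its expected number of rounds is therefore at least
\[
\frac{T}{16\pi}\ge\frac{\omega\beta}{C\pi}\cdot\frac{\alpha\rho\Delta}{\eps}.
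\]
For $\nu=\lfloor n/2\rfloor$, we have $\omega\ge\frac23$ and $\beta\ge\gamma_G/4$, so $\omega\beta/\pi\ge\gamma_G/6$. For $\nu=1$, we have $\omega=2/n$ and $\pi=r$, so
\[
\frac{\omega\beta}{\pi}=\frac{\min\{B,\sqrt{n/2}\,\gamma_G\}}{2rn}.
\]
Choosing the better of the two values of $\nu$ proves the theorem. \qed

\end{document}
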